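\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\calI}{\mathcal I}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\title{The energy cost of repairing actuator schedules}
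\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\k{e}}dzierski and Kraso\'n gave a condition under which the conflicts
in a one-use actuator schedule can be removed without losing any tail
reachability space. We show that this condition cannot give a polynomial
bound on control energy, whatever repair method is used. Suppose that all
$N$ slots have size $\rho$, and measure the energy overhead so that its
least possible value is $1$. For $0<\eps\leq1$ and $N\geq\rho\geq2$, there
is a system with a matching conflict graph that satisfies their condition
and starts with overhead below $1+\eps$, while every repaired schedule has
overhead above $\frac1{20}\exp(c\eps^6\rho/\log N)$. Two upper bounds
delimit this example. For bounded conflict degree $\Delta$, bounded initial
overhead and $2\Delta\rho\leq N\leq\rho^{O(1)}$, overhead
$\exp(O(\rho\log\rho))$ is always attainable. If the initial overhead is
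exactly $1$ and $N\geq K\Delta\rho^{20}$, then overhead polynomial in $\rho$
is attainable. Here $c$ and $K$ are absolute constants. We also give
examples with two slot sizes, both $O(\eps^{-6}\log N)$, in which every
repair raises the worst-case energy from at most $1+\eps$ to at least $2^N$.
\end{abstract}

\section{Introduction}

A one-use schedule places each actuator of a linear system in one of $N$
time slots. Such a schedule is compatible if, from every slot onward, its
terminal directions form a basis for the corrections available to the
unrestricted system \cite{KKbases}. A graph $H$ of maximum degree at most
$\Delta$ lists pairs of actuators that must be kept in different slots.
Let $\rho$ be the largest slot size. K{\k{e}}dzierski and Kraso\'n
\cite{KKrepair} prove that all conflicts can be removed if every actuator,
in every compatible schedule, has more than $(2\Delta-1)\rho-2\Delta$
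exchange partners. Their tests involve only ranks, and they name bounds on
energy and conditioning as further work. We ask which such bounds are
possible when the starting schedule is well conditioned.

Energy guarantees are known for sparse schedules that have more activations
than the state has dimensions \cite{SOJ}. A one-use schedule has no such
surplus. When its slots have equal sizes, it is a partition of $N\rho$
vectors in $\R^\rho$ into exactly $N$ bases, and the closest results come
from frame theory. A unit-norm tight frame of $N\rho$ vectors always has
such a partition \cite{BCPS}. With $O(N)$ parts, the parts can be given
dimension-free lower Riesz bounds \cite{MSS,BCMS}. This fails for bases.
Casazza and Christensen \cite{CC} give tight frames containing no uniformly
conditioned basis. Casazza, Fickus, Mixon and Tremain \cite{CFMT} give
unit-norm tight frames for which every partition into $N$ parts has a part
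with lower Riesz bound $O_N(1/\rho)$. The losses proved there are
polynomial in the dimension. In our problem an almost perfect partition is
given, and the loss is caused by separating some disjoint pairs.

Our main result is that this loss can be nearly exponential.
For $N\geq\rho$, the starting slots can be within $\eps$ of orthonormal and
$H$ can be a matching, while every slot of every repaired schedule needs
energy of order at least $\exp(c\eps^6\rho/\log N)$ for some unit target.
The examples satisfy the condition of \cite{KKrepair}. They also rule out a
polynomially conditioned form of Rota's basis conjecture. With unequal rank
increments, the loss becomes exponential in the horizon. We then prove two
upper bounds for equal increments. Together these results give a dichotomy
for fixed $\Delta$ and $K\Delta\rho^{20}\leq N\leq\rho^{O(1)}$.
From exactly orthonormal slots, the worst-case loss is $\rho^{\Theta(1)}$.
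With any fixed positive tolerance in the initial energy, it is
$\exp(\rho^{1\pm o(1)})$.

The proofs use several known methods. The lower bound follows the growth of
volumes under Gaussian matrices, as in Newman \cite{Newman}, with estimates
strong enough to cover all schedules at once. The upper bounds use multiple
basis exchange \cite{Greene}, volume sampling \cite{AB}, and a quantitative
form of Edmonds' augmenting paths \cite{Edmonds}. The treatment of
components in the last proof is modeled on lattice-based absorption
\cite{Han}.

\section{Schedules and control energy}

We use the model of \cite{KKrepair}:
\[
 x_k=Ax_{k-1}+Gu_k,\qquad k=1,\ldots,N,\qquad x_0=0,
\]
with $A\in\R^{d\times d}$ and $G=[g_1,\ldots,g_d]$. Put
\[
 W_k=\Col[\,A^{N-k}G\mid\cdots\mid G\,],\qquad W_{N+1}=0,\qquad
 V_k=W_k/W_{k+1},\qquad r_k=\dim V_k,
\]
and assume $W_1=\R^d$. Let $\rho=\max_kr_k$. A partition
$\calI=(I_1,\ldots,I_N)$ of the actuator labels is \emph{compatible} if,
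for each $k$, the vectors $A^{N-k}g_i$ with $i\in I_k$ give a basis of
$V_k$. A set of labels is \emph{stable} if it contains no edge of $H$.
We call a compatible partition \emph{repaired} if all its slots are stable.
We put no restriction on how it is obtained. Throughout, $\Delta\geq1$
bounds the degrees of $H$.

Let $\mu$ be the least number of labels in other slots with which an
actuator can be exchanged compatibly, the minimum being over all actuators
and all compatible partitions. By \cite[Theorem~2]{KKrepair}, every
compatible partition can be repaired if
\begin{equation}\label{eq:KK}
 \mu>(2\Delta-1)\rho-2\Delta.
\end{equation}

The \emph{terminal matrix} $T_\calI$ has columns $A^{N-k}g_i$, $i\in I_k$.
It is invertible when $\calI$ is compatible. The energy $\sum_k|u_k|^2$
needed to reach $x$ is then $\calE_\calI(x)=|T_\calI^{-1}x|^2$.
Let $\calE(x)$ be the least energy needed when every actuator may be used
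in every slot. A schedule keeps a fraction $1/N$ of these activations, so
we define its \emph{overhead} by
\[
 \Lambda(\calI)=\max_{x\ne0}\frac{\calE_\calI(x)}{N\,\calE(x)}.
\]
This number does not depend on the state coordinates.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and $C_J$ for the submatrix of $C$ with column set $J$.
Logarithms are natural.

\paragraph{Equal increments}
Suppose that $r_1=\cdots=r_N=\rho$. Then $d=N\rho$ and $G$ has rank $\rho$.
Write $G=BC$ with $C=[c_1,\ldots,c_d]\in\R^{\rho\times d}$, and put
$S=CC^\tp/N$. The factors can always be chosen so that $S=\Id$.

\begin{lemma}[Overhead of a partition]\label{lem:overhead}
For equal increments, $\calI$ is compatible exactly when every $C_{I_k}$
is square and invertible. In that case
\[
 \Lambda(\calI)=\max_k\|C_{I_k}^{-1}S^{1/2}\|^2\geq1.
\]
If $S=\Id$, then $\Lambda(\calI)=1$ exactly when every $C_{I_k}$ is
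orthogonal.
\end{lemma}

\begin{proof}
The square matrix $[A^{N-1}B\mid\cdots\mid B]$ is invertible, so each target
has a unique expansion $x=\sum_kA^{N-k}By_k$. This identifies $V_k$ with
$\R^\rho$ and gives the first claim. The inputs reach $x$ exactly when
$Cu_k=y_k$ for all $k$. Hence $\calE_\calI(x)=\sum_k|C_{I_k}^{-1}y_k|^2$
and $N\calE(x)=\sum_k|S^{-1/2}y_k|^2$, which gives the formula.
If $S=\Id$, the matrices $C_{I_k}C_{I_k}^\tp$ have average $\Id$ and are
all at least $\Id/\Lambda(\calI)$. The remaining claims follow.
\end{proof}

Every matrix $C\in\R^{\rho\times N\rho}$ of rank $\rho$ occurs in this way.
Take $\R^d=(\R^\rho)^N$, let $B$ be the inclusion of the first block, and
let $A$ move each block to the next one and the last block to zero.
We call this system the \emph{delay line} of $C$. Up to the order of rows
and columns, its terminal matrix is block diagonal with blocks $C_{I_k}$.

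Let $I,J$ be disjoint sets indexing bases, and let $X\subseteq I$.
Laplace expansion of $C_I^{-1}C_J$ along the rows $X$ gives
\begin{equation}\label{eq:laplace}
 |\det C_I\,\det C_J|\leq
 \sum_{Y\subseteq J,\ |Y|=|X|}
 \bigl|\det C_{(I\setminus X)\cup Y}\,\det C_{(J\setminus Y)\cup X}\bigr|.
\end{equation}
Taking $|X|=1$ shows that every actuator has a partner in each other slot,
so $\mu\geq N-1$. For equal increments, condition~\eqref{eq:KK} therefore
holds whenever $N\geq(2\Delta-1)\rho$.

\section{Exponential energy after repair}

The construction has two ingredients. First we find orthonormal bases such
that every mixture of them has many small singular values. We then couple
these bases weakly, in such a way that the resulting losses multiply.

Let $m$ be even. Consider $m\times nm$ matrices
$U=[U_1\mid\cdots\mid U_n]$ with square blocks. The column labels of one
block form a \emph{group}. A set of $m$ column labels is \emph{mixed} if
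it contains at most $m/2$ labels from each group. There are at most
$\binom{nm}{m}\leq(en)^m$ mixed sets.

\subsection{Mixtures of orthonormal bases}

Given $\eta>0$ and a matrix $D$ with $m$ rows, define
\[
 Q(D)=\eta^2(DD^\tp+\eta^2\Id)^{-1},\qquad \phi(D)=\tr Q(D).
\]
The eigenvalues of $Q(D)$ lie in $(0,1]$. If $D$ is invertible, then
\begin{equation}\label{eq:Q}
 (DD^\tp)^{-1}\succeq\eta^{-2}Q(D).
\end{equation}
We use the following concentration inequality \cite[Theorem~5.17]{Meckes}.
If the blocks of $U$ are independent and uniform in $SO(m)$, and $F$ is
$\ell$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:conc}
 \Prob\bigl(|F(U)-\Ex F(U)|\geq s\bigr)
 \leq2\exp\bigl(-(m-2)s^2/(24\ell^2)\bigr).
\end{equation}

\begin{lemma}[Mixed selections]\label{lem:mixed}
There is an absolute constant $K_1$ with the following property.
Let $0<\eta\leq1/2$ and $n\geq2$, and let $m\geq K_1\eta^{-3}\log n$ be
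even. Then there is a matrix $U$ with orthogonal blocks such that, for
every mixed set $J$, the matrix $U_J$ is invertible and
$\phi(U_J)\geq\eta m/16$.
\end{lemma}

\begin{proof}
Choose the blocks independently and uniformly in $SO(m)$.
Fix a mixed set $J$ and put $D=U_J$. The function $\det D$ is real analytic
on the connected manifold $SO(m)^n$ and is not identically zero.
Thus $D$ is invertible almost surely.

Let $v_i$ be column $i$ of $D$, and let $D_i$ consist of the other columns.
The Schur complement formula for the diagonal of
$(D^\tp D+\eta^2\Id)^{-1}$ gives
\begin{equation}\label{eq:schur}
 \phi(D)=\sum_{i=1}^m\frac{\eta^2}{\eta^2+v_i^\tp Q(D_i)v_i}.
\end{equation}
The matrix $Q(D_i)-Q(D)$ has rank at most one and lies between $0$ and
$\Id$. Hence $\phi(D_i)\leq\phi(D)+1$. Since $J$ is mixed, $v_i$ is
uniform, conditionally on $D_i$, on the unit sphere of a subspace of
dimension at least $m/2$. With $f=\Ex\phi(D)/m$, we obtain
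\[
 \Ex\,v_i^\tp Q(D_i)v_i\leq\frac2m\,\Ex\phi(D_i)\leq2f+\frac2m.
\]
Jensen's inequality in \eqref{eq:schur} gives
$f(\eta^2+2f+2/m)\geq\eta^2$. For large $K_1$ we have
$\eta^2+2/m\leq\eta$, and so $f\geq\eta/2$.

Put $F=\sqrt{\phi(D)}$. This is the Euclidean norm of the vector obtained by
applying $\sigma\mapsto\eta/\sqrt{\sigma^2+\eta^2}$ to the singular values
of $D$. That scalar map is $\eta^{-1}$-Lipschitz, and the vector of singular
values is $1$-Lipschitz for the Frobenius norm by Mirsky's inequality.
Thus \eqref{eq:conc} applies with $\ell=\eta^{-1}$. Integrating it gives
\[
 \operatorname{Var}F\leq\frac{48}{(m-2)\eta^2}\leq\frac{\eta m}4,
\]
so $\Ex F\geq\sqrt{\eta m}/2$. A second use of \eqref{eq:conc} gives
\[
 \Prob\bigl(\phi(D)<\eta m/16\bigr)
 \leq2\exp\bigl(-m(m-2)\eta^3/384\bigr).
\]
For large $K_1$ this is less than $(en)^{-m}$. A union bound over the mixed
sets completes the proof.
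\end{proof}

\subsection{Weak couplings}

A single direction can be kept small by a well-chosen sequence of mixed
sets. We therefore follow a volume whose dimension $h$ is proportional to
$m$. The failure probability is then $e^{-h^2}$ per factor, which outweighs
the number of choices.

\begin{lemma}[Growth of all mixed products]\label{lem:product}
There is an absolute constant $K_2$ with the following property.
Let $0<\delta\leq1$ and $n\geq2$, and let $m\geq K_2\delta^{-6}\log n$ be
even. Then there are matrices $U=[U_1\mid\cdots\mid U_n]$ and
$R=[R_1\mid\cdots\mid R_n]$, with $U_p$ orthogonal and
$\|R_p\|\leq3\delta$ for all $p$, such that $U_J$ is invertible for every
mixed $J$ and
\begin{equation}\label{eq:product}
 \bigl\|U_{J_1}^{-1}R_{J_2}U_{J_2}^{-1}\cdots R_{J_t}U_{J_t}^{-1}\bigr\|
 \geq2^{t-1}
\end{equation}
for all $t\geq2$ and all pairwise disjoint mixed sets $J_1,\ldots,J_t$.
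\end{lemma}

\begin{proof}
Put $\eta=\delta^2/1600$ and $h=\lfloor\eta m/64\rfloor$.
For large $K_2$, Lemma~\ref{lem:mixed} applies and
\begin{equation}\label{eq:h}
 h\geq\eta m/128,\qquad h^2\geq3m\log(en),\qquad ne^{-m/2}<1/2.
\end{equation}
Fix $U$ from that lemma, so that $\phi(U_J)\geq4h$ for every mixed $J$.
Give $R$ independent centered Gaussian entries of variance $\delta^2/m$.
A standard Gaussian $m\times m$ matrix has norm above $3\sqrt m$ with
probability at most $e^{-m/2}$ \cite[Theorem~II.13]{DS}. Hence the bounds
$\|R_p\|\leq3\delta$ all hold with probability greater than $1/2$.

For an $m\times h$ matrix $X$, let $\nu(X)=\det(X^\tp X)$.
We first show that
\begin{equation}\label{eq:moment}
 \Ex\,\nu(Q^{1/2}Z)^{-h}\leq h^{-h^2}
\end{equation}
when $Z$ is a standard Gaussian $m\times h$ matrix, $0\preceq Q\preceq\Id$
and $\tr Q\geq4h$. We have $\nu(Q^{1/2}Z)=w_1\cdots w_h$, where $w_i$ is the
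squared distance from column $i$ of $Q^{1/2}Z$ to the span of the earlier
columns. Condition on those columns, and let $P$ be the projection onto
their orthogonal complement. Then $w_i$ is a Gaussian quadratic form with
matrix $Q^{1/2}PQ^{1/2}$. Its eigenvalues $q_j$ lie in $[0,1]$ and have sum
at least $3h$. For $s\geq0$, its conditional Laplace transform satisfies
\[
 \Ex e^{-sw_i}=\prod_j(1+2sq_j)^{-1/2}\leq(1+2s)^{-3h/2},
\]
because $1+2sq\geq(1+2s)^q$ for $0\leq q\leq1$. The right side is the
Laplace transform of $\chi^2_{3h}$. Integration against $s^{h-1}/(h-1)!$
gives the conditional bound
\[
 \Ex w_i^{-h}\leq\Ex(\chi^2_{3h})^{-h}
 =\prod_{j=1}^h\frac1{3h-2j}\leq h^{-h}.
\]
Successive conditioning proves \eqref{eq:moment}.

Fix $J_1,\ldots,J_t$, and let $\Pi$ be the product in \eqref{eq:product}.
The columns of $U_{J_t}$ are unit vectors, so $|\det U_{J_t}^{-1}|\geq1$.
The $h$ largest singular values of $U_{J_t}^{-1}$ therefore have product at
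least one. Thus there is an $m\times h$ matrix $O$ with orthonormal columns
such that $X_t=U_{J_t}^{-1}O$ has $\nu(X_t)\geq1$. Define
\[
 X_{j-1}=U_{J_{j-1}}^{-1}R_{J_j}X_j,\qquad j=t,\ldots,2.
\]
These matrices have rank $h$ almost surely. Also $X_1=\Pi O$, so
$\nu(X_1)\leq\|\Pi\|^{2h}$.

Condition on $R_{J_{j+1}},\ldots,R_{J_t}$, which determine $X_j$.
Let the columns of $O_j$ be an orthonormal basis of $\Col X_j$.
The sets are disjoint, so $R_{J_j}O_j=\delta m^{-1/2}Z$ with $Z$ standard
Gaussian. By \eqref{eq:Q},
\[
 \frac{\nu(X_{j-1})}{\nu(X_j)}=\nu\bigl(U_{J_{j-1}}^{-1}R_{J_j}O_j\bigr)
 \geq\Bigl(\frac{\delta^2}{m\eta^2}\Bigr)^{h}
 \nu\bigl(Q(U_{J_{j-1}})^{1/2}Z\bigr).
\]
By \eqref{eq:h}, $\delta^2h/(m\eta^2)\geq1600/128>4e$.
Applying \eqref{eq:moment} at each step gives
$\Ex\,\nu(X_1)^{-h}\leq(4e)^{-h^2(t-1)}$. Markov's inequality now yields
\[
 \Prob\bigl(\|\Pi\|<2^{t-1}\bigr)\leq e^{-h^2(t-1)}\leq(en)^{-3m(t-1)}.
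\]
There are at most $(en)^{mt}\leq(en)^{2m(t-1)}$ sequences of length $t$.
The probability that \eqref{eq:product} fails for some sequence is
therefore at most $\sum_{t\geq2}(en)^{-m(t-1)}<1/2$.
Hence some $R$ has all the required properties.
\end{proof}

\subsection{The construction}

\begin{theorem}[Exponential cost of repair]\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $0<\eps\leq1$ and $N\geq\rho\geq2$, and put
\[
 \Psi=\exp\bigl(c\,\eps^6\rho/\log N\bigr).
\]
There are a delay line with $N$ slots of size $\rho$, a matching conflict
graph, and a compatible partition $\calI^{(0)}$ such that:
\begin{enumerate}
\item[(i)] all singular values of $T_{\calI^{(0)}}$ are within $\eps/10$
of $1$, and $\Lambda(\calI^{(0)})<1+\eps$;
\item[(ii)] condition~\eqref{eq:KK} holds with $\Delta=1$, so repaired
partitions exist;
\item[(iii)] every repaired partition $\calI$ has
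$\|C_{I_k}^{-1}\|^2\geq\Psi/16$ for every $k$, and
$\Lambda(\calI)>\Psi/20$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (ii) follows from $\mu\geq N-1$. Put $\delta=\eps/30$ and $n=N^2$,
and let $m$ be the least even integer allowed by Lemma~\ref{lem:product}.
For a small absolute constant $c$ we have $\Psi\leq4^{\rho/m}$.
Write $\rho=s+tm$ with $0\leq s<m$. If $t\leq1$, then $\Psi<16$, and $N$
copies of the standard basis with no conflict edges satisfy the theorem.
Assume $t\geq2$, and take $U,R$ from Lemma~\ref{lem:product}.

Split $\R^\rho$ into block $0$ of dimension $s$ and blocks $1,\ldots,t$ of
dimension $m$. Assign a different group $p(k,j)$ to each pair with
$1\leq k\leq N$ and $1\leq j\leq t$. This is possible because $Nt\leq n$.
The starting slot $k$ has matrix
\begin{equation}\label{eq:start}
 \begin{pmatrix}
 \Id_s&&&&\\
 &U_{p(k,1)}&R_{p(k,2)}&&\\
 &&U_{p(k,2)}&\ddots&\\
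 &&&\ddots&R_{p(k,t)}\\
 &&&&U_{p(k,t)}
 \end{pmatrix}.
\end{equation}
An actuator has \emph{level} $j$ if it belongs to block column $j$.
We identify actuators of positive level with the corresponding column
labels of $U$. Let $H$ consist of a perfect matching inside each of the
groups $p(k,j)$.

The matrix \eqref{eq:start} differs from an orthogonal matrix by at most
$3\delta=\eps/10$ in norm. Its singular values are therefore within
$\eps/10$ of $1$, and so are those of $S^{1/2}$.
Lemma~\ref{lem:overhead} gives
\[
 \Lambda(\calI^{(0)})\leq
 \Bigl(\frac{1+\eps/10}{1-\eps/10}\Bigr)^2<1+\eps.
\]

Now let $\calI$ be repaired. There are $N(s+jm)$ actuators of level at most
$j$, and their columns lie in a subspace of dimension $s+jm$. Each slot
contains at most $s+jm$ of them, and hence exactly that many.
Thus a given slot $I_k$ has $s$ actuators of level $0$ and a set $J_j$ of
$m$ actuators at each level $j\geq1$. Since the slot is stable, every $J_j$
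is mixed.

Up to column order, $C_{I_k}$ has the form \eqref{eq:start} with blocks
$U_{J_j}$ and $R_{J_j}$. Block $(1,t)$ of its inverse is, up to sign, the
product in \eqref{eq:product}. Therefore
\[
 \|C_{I_k}^{-1}\|^2\geq4^{t-1}\geq4^{\rho/m}/16\geq\Psi/16.
\]
Finally, $S\succeq0.81\,\Id$, so
$\Lambda(\calI)\geq0.81\,\Psi/16>\Psi/20$.
\end{proof}

All columns in this example have norm at least one. The condition number of
every repaired terminal matrix is therefore at least $\sqrt\Psi/4$.

\paragraph{No dependent selections}
The two bounds on $\Lambda$ persist under the strongest rank hypothesis of
\cite{KKrepair}. For a fixed partition with slots of size $\rho$, the number
$1/\Lambda$ is the least squared singular value of the matrices
$S^{-1/2}C_{I_k}$. This expression is continuous in $C$ and is zero when the
partition is incompatible. There are finitely many partitions, and both
bounds are strict. They therefore survive a sufficiently small generic
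perturbation of $C$. After it, every $\rho$ columns are independent and
$\mu=d-\rho$.

\paragraph{Transversal bases}
Rota's basis conjecture \cite{HR} asserts that $n$ bases of an
$n$-dimensional space can be rearranged into $n$ transversal bases, each
containing one vector from every original basis. Such a rearrangement
cannot in general keep the condition numbers polynomial.

\begin{corollary}\label{cor:rota}
For $0<\eps\leq1$ and $n\geq2$, there are $n$ bases of $\R^n$, with all
singular values within $\eps/10$ of $1$, that can be rearranged into $n$
transversal bases. In every such rearrangement, every basis has condition
number at least $\frac14\exp(c\eps^6n/(2\log n))$.
\end{corollary}

\begin{proof}
Use the construction above with $N=\rho=n$. All edges of $H$ lie inside the
starting slots, so transversal bases are stable and (iii) applies.
To obtain a rearrangement, give slot $k$ column $i$ of starting slot
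$k+i$ modulo $n$, for each $i$. If $t\leq1$, this is the standard basis.
Otherwise its diagonal blocks are $\Id_s$ and matrices $U_J$ with $J$ mixed,
and these are invertible.
\end{proof}

\section{Unequal rank increments}

In Theorem~\ref{thm:lower}, the product runs through the levels of a single
slot. With two slot sizes, it can run through time. Slots of logarithmic
size then suffice.

\begin{theorem}[Exponential cost in the horizon]\label{thm:horizon}
Let $0<\eps\leq1$ and $N=2M\geq4$. There is a system with $\|A\|=\sqrt2$
and increments
\[
 r_1=\cdots=r_M=m,\qquad r_{M+1}=\cdots=r_N=2m,\qquad
 m=O(\eps^{-6}\log N),
\]
with $\mu\geq M-1$, together with a matching conflict graph and a
compatible partition $\calI^{(0)}$, such that
\[
 1-\eps\leq\calE_{\calI^{(0)}}(x)\leq1+\eps
 \quad\text{for every unit vector }x,
\]
while every repaired partition $\calI$ has $\calE_\calI(x)\geq2^N$ for some
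unit vector $x$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:product} with $\delta=\eps/30$, $n=N$ and the least
permitted $m$. The state space is an orthogonal sum of $N+M$ copies of
$\R^m$, with inclusions $a_0,\ldots,a_{N-1}$ and $b_0,\ldots,b_{M-1}$.
Define
\[
 Aa_j=a_{j+1}\ \ (j<N-1),\quad Aa_{N-1}=0,\qquad
 Ab_j=b_{j+1}\ \ (j<M-1),\quad Ab_{M-1}=a_{M-1}.
\]
Only $a_{M-2}$ and $b_{M-1}$ have a common image, so $\|A\|=\sqrt2$.
For each column $v$ of $U$ and the corresponding column $w$ of $R$, take a
\emph{main} actuator $g=a_0v+b_0w$. Then
\[
 A^jg=a_jv+b_jw\quad(j<M),\qquad
 A^jg=a_jv+a_{j-1}w\quad(M\leq j<N).
\]
Add $M$ copies of each \emph{auxiliary} actuator $b_0e_1,\ldots,b_0e_m$.
There are $(N+M)m=d$ actuators in total. Let $H$ consist of a perfect
matching inside each group of main actuators.

The space $W_{N-j}$ is the sum of the blocks of both chains with index at
most $j$. This gives the stated increments. The quotient column of a main
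actuator is $v$ in each of the first $M$ slots and $(v,w)$ in each of the
last $M$ slots. For an auxiliary actuator these columns are $0$ and
$(0,e_i)$. Thus \eqref{eq:laplace} applies to any two slots of equal size,
and $\mu\geq M-1$.

Start with group $k$ in slot $k$ and one copy of each auxiliary actuator in
each of the last $M$ slots. The terminal matrix is an orthogonal matrix
plus the blocks $R_k$, which occupy distinct block rows and block columns.
Its singular values are within $\eps/10$ of $1$. This gives the initial
energy bounds.

In a compatible partition, the $Mm$ auxiliary actuators lie in the last $M$
slots, with at most $m$ in each. Hence each of these slots has exactly $m$,
and their terminal directions span the blocks $b_0,\ldots,b_{M-1}$.
Slot $N-j$ therefore contains a set $J_j$ of exactly $m$ main actuators.
If the partition is repaired, every $J_j$ is mixed.

The auxiliary columns of $T_\calI$ vanish on the rows $a_0,\ldots,a_{N-1}$.
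On these rows, the main columns form a block bidiagonal matrix. Its diagonal
blocks are $U_{J_j}$, and its block $(j-1,j)$ is $R_{J_j}$ for $j\geq M$
and zero otherwise. Thus $T_\calI^{-1}$ has the submatrix
\[
 \pm U_{J_{M-1}}^{-1}R_{J_M}U_{J_M}^{-1}\cdots R_{J_{N-1}}U_{J_{N-1}}^{-1}.
\]
By \eqref{eq:product}, $\|T_\calI^{-1}\|^2\geq4^M=2^N$.
\end{proof}

For fixed $\eps$ and large $N$, condition~\eqref{eq:KK} asks for only
$O(\log N)$ partners, whereas at least $N/2-1$ are available.
Repair is therefore possible. Since $d=3Nm/2$, it costs energy
$\exp(\Omega(d/\log d))$ in terms of the state dimension.

\section{Limits of the lower bound}

In this section the increments are equal, $\rho\geq2$, and $S=\Id$.
Thus $\Lambda(\calI)=\max_k\|C_{I_k}^{-1}\|^2$. The repairs below may move
several actuators at once.

\subsection{A bound for every starting schedule}

For bounded $\Delta$, bounded initial overhead and polynomial $N$, the next
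theorem matches the exponent in Theorem~\ref{thm:lower} up to a factor
$O(\eps^{-6}\log^2\rho)$.

\begin{theorem}[General upper bound]\label{thm:upper}
Suppose that the increments are equal and $N\geq2\Delta\rho$.
If some compatible partition has overhead $\lambda$, then some repaired
partition has overhead at most $(\lambda N)^{53\Delta\rho}$.
\end{theorem}

\begin{proof}
The starting partition and $CC^\tp=N\Id$ give
$\lambda^{-1}\leq|c_i|^2\leq N$. Define the \emph{defect} of a basis $I$ by
\[
 \df(I)=\log\frac{\prod_{i\in I}|c_i|}{|\det C_I|}\geq0,
\]
and put $D=\rho\log(\lambda N)$. Every starting slot has defect at most
$D/2$. By Hadamard's inequality, row $i$ of $C_I^{-1}$ has norm at most
$e^{\df(I)}/|c_i|$. Hence
\begin{equation}\label{eq:defect}
 \|C_I^{-1}\|^2\leq\rho\lambda\,e^{2\df(I)}.
\end{equation}
By \eqref{eq:laplace}, any subset $X$ of a slot can be exchanged with a
suitable subset of any other slot so that the sum of the two defects grows
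by at most $\log\binom\rho{|X|}$. We use only such exchanges.

Call a slot \emph{heavy} if its defect exceeds $12\Delta D$, and
\emph{light} if its defect is at most $6D$. After at most $d$ single
exchanges, the total defect is at most $ND/2+N\rho\log\rho\leq3ND/2$.
At most $N/(8\Delta)$ slots are then heavy, and at least $3N/4$ are light.
The neighbors of any given slot in $H$ occupy at most $\Delta\rho\leq N/2$
slots.

In the first phase, take an endpoint $v$ of a conflict in a slot that is not
heavy. Choose a light slot containing no neighbor of this slot, and
exchange $v$ with one of its members. No conflict is created, and $v$ is no
longer in a conflict. The phase therefore ends after at most $d$ exchanges.
All defects remain at most $12\Delta D+6D+\log\rho\leq19\Delta D$.
At the end, only heavy slots can contain conflicts.

In the second phase, we keep the division into heavy and light slots reached
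at the end of the first. Split each heavy slot into $\Delta+1$ stable sets.
Exchange $\Delta$ of these sets, one after another. Each time, choose a
light slot that is unused in this phase and contains no neighbor of the
current contents of the heavy slot. This is possible because at most $N/8$
light slots are used and at most $N/2$ are excluded.
Each light slot remains stable, and each heavy slot ends stable.

After each of these exchanges, both defects exceed the previous defect of
the heavy slot by at most $6D+\rho\log2\leq7D$. Thus all final defects are
at most $26\Delta D$. By \eqref{eq:defect}, the overhead is at most
$\rho\lambda(\lambda N)^{52\Delta\rho}\leq(\lambda N)^{53\Delta\rho}$.
\end{proof}

\subsection{Orthonormal starting schedules}

We now show that a positive tolerance is necessary in
Theorem~\ref{thm:lower}. Assume that the starting slots are orthonormal
bases and that $N\geq K\Delta\rho^{20}$, where $K$ is a sufficiently large
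absolute constant. We identify each actuator with its unit vector in
$\R^\rho$; equal vectors with different labels remain distinct. Set
\[
 \beta=\frac1{4\rho^5},\qquad \xi=\frac{\beta}{12\rho^4},\qquad
 L=\frac{2\rho}{\sqrt\xi},\qquad \theta=\frac1{2\rho L},\qquad
 \gamma=\frac{\theta}{2\rho^4L}.
\]
The assumption on $N$ gives $N\geq10^5\Delta\rho^2/\xi^2$.
A set $J$ of $\rho$ actuators is \emph{good} if it is stable and
$\|C_J^{-1}\|\leq L$. We first place almost all actuators in good sets.
The others are then inserted so that no good set is changed more than once.

\paragraph{Volume sampling}
For a set $\Omega$ of actuators, write $S_\Omega=\sum_{v\in\Omega}vv^\tp$.
Suppose that $|\Omega|=p\rho$ and $S_\Omega\succeq(p/2)\Id$.
Choose a $\rho$-subset $J$ with probability $(\det C_J)^2/\det S_\Omega$.
This is the determinantal measure with kernel $v^\tp S_\Omega^{-1}w$
\cite{Lyons}. In particular, for distinct $v,w\in\Omega$,
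\begin{equation}\label{eq:marginal}
 \Prob(v\in J)=v^\tp S_\Omega^{-1}v,\qquad
 \Prob(v,w\in J)\leq\Prob(v\in J)\,\Prob(w\in J)\leq4/p^2.
\end{equation}
For invertible $C_J$, the number $(\det C_J)^2\|C_J^{-1}\|_F^2$ is the sum
of the Gram determinants of the $(\rho-1)$-subsets of $J$. By the
Cauchy--Binet formula, the corresponding sum for $\Omega$ is
$\det S_\Omega\,\tr S_\Omega^{-1}$. As in \cite{AB}, it follows that
$\Ex\|C_J^{-1}\|_F^2\leq p\rho\tr S_\Omega^{-1}\leq2\rho^2$.
Since $\Omega$ contains at most $\Delta p\rho/2$ edges,
\begin{equation}\label{eq:notgood}
 \Prob(J\text{ is not good})\leq\frac{2\rho^2}{L^2}+\frac{2\Delta\rho}p
 =\frac\xi2+\frac{2\Delta\rho}p.
\end{equation}

\begin{lemma}[Almost complete packing]\label{lem:packing}
The union of any $n\geq N/2$ starting slots contains at least $(1-5\xi)n$
disjoint good sets.
\end{lemma}

\begin{proof}
Let $\Omega$ initially be this union. Write $|\Omega|=p\rho$ and
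$Y=S_\Omega-p\,\Id$, so that initially $p=n$ and $Y=0$.
While $p\geq\xi n$ and $\|Y\|_F\leq\xi n/2$, sample $J$ as above and delete
it from $\Omega$. The next value of $Y$ is $Y'=Y+\Id-S_J$.

For symmetric $X$, put $\Phi(X)=\sum_{v\in\Omega}(v^\tp Xv)vv^\tp$.
This map is self-adjoint for the Frobenius inner product, and
\[
 0\leq\langle X,\Phi(X)\rangle=\sum_{v\in\Omega}(v^\tp Xv)^2
 \leq\tr(S_\Omega X^2)\leq\|S_\Omega\|\,\|X\|_F^2.
\]
Its norm is therefore at most $\|S_\Omega\|$. Condition on the past.
We have $\Ex S_J=\Phi(S_\Omega^{-1})$, $\Phi(\Id)=S_\Omega$, and
$S_\Omega^{-1}=(\Id-S_\Omega^{-1}Y)/p$. Hence
\[
 \Ex Y'=(1-1/p)Y+\Phi(S_\Omega^{-1}Y)/p.
\]
Since $\|S_\Omega\|\,\|S_\Omega^{-1}\|\leq1+2\xi n/p$ and
$\|S_J\|_F\leq\rho$, we obtain
\[
 \Ex\|Y'\|_F^2\leq(1+2\xi n/p^2)^2\,\|Y\|_F^2+\rho^2.
\]
Now $\sum_{p\geq\xi n}p^{-2}\leq2/(\xi n)$, so the product of these factors
is at most $e^8$. Keep $Y$ constant after the process stops. Iteration gives
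$\Ex\|Y\|_F^2\leq e^8\rho^2n$ for its final value. The probability that this
value has $\|Y\|_F>\xi n/2$ is at most $4e^8\rho^2/(\xi^2n)\leq1/4$.
Otherwise, more than $(1-\xi)n$ sets are sampled.

By \eqref{eq:notgood}, each sampled set fails to be good with conditional
probability at most $\xi$. With probability at least $3/4$, at most $4\xi n$
sets fail. Both favorable events hold for some outcome.
\end{proof}

\paragraph{Replacement chains}
Let $\calB$ be a family of disjoint good sets. For $b\in J\in\calB$ and
$v\notin J$, write $v\to b$ if $v$ has no $H$-neighbor in $J$ and the
coordinate vector $\alpha=C_J^{-1}v$ satisfies $|\alpha_b|\geq\gamma$.
The set $J'=(J\setminus\{b\})\cup\{v\}$ is then a stable basis, and
\begin{equation}\label{eq:replace}
 \|C_{J'}^{-1}\|
 =\bigl\|\bigl(\Id-\alpha_b^{-1}(\alpha-e_b)e_b^\tp\bigr)C_J^{-1}\bigr\|
 \leq3L^2/\gamma.
\end{equation}
A \emph{chain} from $v$ is a sequence $v\to v_1\to\cdots\to v_s$ in which
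$v_1,\ldots,v_s$ lie in distinct members of $\calB$.
Let $\Gamma$ be the graph joining distinct actuators $v,w$ when
$|\langle v,w\rangle|>\theta$. We write $\bigcup\calF$ for the union of a
family $\calF$.

\begin{lemma}[Reach of the chains]\label{lem:chains}
Let $\calF$ be a family of starting slots. Let $\calB$ be a family of at
least $|\calF|-z$ disjoint good subsets of $\bigcup\calF$, and let
$v\notin\bigcup\calB$ be an actuator. There are $\calC\subseteq\calB$ and
$\calF'\subseteq\calF$ with
\[
 |\calC|<\rho,\qquad |\calF\setminus\calF'|\leq\rho(z+2\Delta\rho),\qquad
 v\notin\textstyle\bigcup\calF',
\]
and with the following property. Suppose that $b\in\bigcup\calF'$ is
connected to $v$ in the subgraph of $\Gamma$ induced by
$\{v\}\cup\bigcup\calF'$. Then $b$ lies in a member of
$\calB\setminus\calC$ and is the end of a chain from $v$ whose intermediate
actuators lie in $\bigcup\calC$.
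\end{lemma}

\begin{proof}
Start with $X=\{v\}$ and $\calC=\varnothing$. Call
$J\in\calB\setminus\calC$ \emph{available} if it contains no $H$-neighbor
of $X$. For such $J$, put
\[
 J(X)=\{b\in J:x\to b\text{ for some }x\in X\}.
\]
While some available $J$ has $|J(X)|>|X|$, add $J$ to $\calC$ and replace
$X$ by $J(X)$. This happens fewer than $\rho$ times.

At every stage, each $x\in X$ is within $\rho\gamma$ of $\Span J(X)$ for
every available $J$. The set $X$ is $\{v\}$ or a subset of a good set.
Thus the coordinates of $y\in\Span X$ with respect to $X$ have absolute sum
at most $\rho L|y|$. Consequently,
\begin{equation}\label{eq:angle}
 \dist\bigl(y,\Span J(X)\bigr)\leq\rho^2L\gamma\,|y|
 \qquad(y\in\Span X).
\end{equation}
Since $\rho^2L\gamma<1$, this implies $|J(X)|\geq|X|$.

Consider the final $X$. Put $a=|X|$, $F=\Span X$ and
$\zeta=\rho^3L\gamma=\theta/(2\rho)$. Projecting $v$ successively onto the
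spans chosen by the procedure gives $\dist(v,F)\leq\zeta$.
Every available $J$ now has $|J(X)|=a$. For subspaces of equal dimension,
the largest principal angle is symmetric. Hence \eqref{eq:angle} shows that
every member of $J(X)$ is within $\zeta$ of $F$.

Let $Z$ be the union of $J(X)$ over the available $J$. Every member of $Z$
is the end of a chain of the required form. At most
$\rho+\Delta\rho\leq2\Delta\rho$ members of $\calB$ are unavailable, so
\[
 |Z|\geq a(|\calF|-z-2\Delta\rho).
\]
Let $P$ be the orthogonal projection onto $F$. A starting slot $O$ is
orthonormal, so $\sum_{w\in O}|Pw|^2=a$. Each member of $Z$ contributes at
least $1-\zeta^2$, and $(a+1)\zeta^2<1$. Thus $|O\cap Z|\leq a$.
Let $\calF'$ consist of the members of $\calF$ for which equality holds.
The bound on $|Z|$ gives $|\calF\setminus\calF'|\leq a(z+2\Delta\rho)$.

If $w\in\bigcup\calF'\setminus Z$, the same sum gives $|Pw|^2\leq a\zeta^2$.
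For every $b\in Z\cup\{v\}$ we then have
\[
 |\langle w,b\rangle|\leq|Pw|+\dist(b,F)\leq(\sqrt\rho+1)\zeta\leq\theta.
\]
In particular $w\ne v$, so $v\notin\bigcup\calF'$. Moreover, no edge of
$\Gamma$ joins $Z\cup\{v\}$ to $\bigcup\calF'\setminus Z$.
Every $b$ in the statement therefore belongs to $Z$.
\end{proof}

\begin{theorem}[Polynomial cost from an orthonormal start]\label{thm:poly}
There is an absolute constant $K$ with the following property.
Suppose that the increments are equal and $N\geq K\Delta\rho^{20}$.
If some compatible partition has overhead $1$, then some repaired partition
has overhead at most $K\rho^{54}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:overhead}, the starting slots are orthonormal.
Let $O$ be one of them, and let $J$ be any basis with $\|C_J^{-1}\|\leq L$.
The least singular value of $C_O^\tp C_J$ is at least $1/L$. Replacing its
entries of modulus at most $\theta$ by zero changes it by at most
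$\rho\theta<1/L$ in norm. It stays invertible, so some term of its
determinant is nonzero. Thus
\begin{equation}\label{eq:bijection}
 \text{there is a bijection }\pi:O\to J\text{ with }
 |\langle v,\pi(v)\rangle|>\theta\text{ for all }v\in O.
\end{equation}

For a nonempty family $\calF$ of starting slots, let $q(\calF)$ be the number
of components of the subgraph of $\Gamma$ induced by $\bigcup\calF$.
By \eqref{eq:bijection}, a component has the same number of elements in every
member of $\calF$ and in every good subset of $\bigcup\calF$.
Call this positive number its \emph{quota}. The quotas sum to $\rho$, so
$q(\calF)\leq\rho$.

Fix $\calF$ maximizing $|\calF|+\beta Nq(\calF)$. Comparison with the family
of all starting slots gives $|\calF|\geq N-\rho\beta N$.
If $\calF^*\subseteq\calF$ omits fewer than $\beta N$ members, then
$q(\calF^*)\leq q(\calF)$. Every component for $\calF$ meets
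$\bigcup\calF^*$. In this case each of them therefore remains connected
when restricted to $\bigcup\calF^*$.

Lemma~\ref{lem:packing} gives a family $\calB$ of disjoint good subsets of
$\bigcup\calF$ with $|\calF|-|\calB|\leq5\xi N$. The rest of $\bigcup\calF$
splits into $|\calF|-|\calB|$ sets, each of which meets every component in
its quota. Call these the \emph{remainders of the first kind}.
The starting slots outside $\calF$ are the \emph{remainders of the second
kind}; there are at most $\rho\beta N$ of them. We treat the remainders one
at a time, beginning with all those of the first kind. Each treatment will
delete at most $\rho^2$ members from $\calB$.

Let $\{v_1,\ldots,v_\rho\}$ be the current remainder. For
$i=1,\ldots,\rho$, apply Lemma~\ref{lem:chains} to $v_i$ and
$\calB\setminus(\calC_1\cup\cdots\cup\calC_{i-1})$, obtaining $\calC_i$ and
$\calF_i'$. We may take
\[
 z=10\rho^2\xi N\quad\text{for the first kind},\qquad
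 z=10\rho^2\xi N+\rho^3\beta N\quad\text{for the second kind}.
\]
Let $\calF^*$ consist of the members of $\bigcap_i\calF_i'$ that avoid every
set in $\calC_1\cup\cdots\cup\calC_\rho$. Then
\[
 |\calF\setminus\calF^*|\leq\rho^2(z+2\Delta\rho)+\rho^3
 \leq\rho^2(z+\xi N).
\]
For the first kind, this is at most $11\rho^4\xi N<\beta N$.
For either kind, $|\calF^*|\geq N-(\rho+1+\rho^5)\beta N\geq N/2$.

Sample $J^*$ from $\bigcup\calF^*$, with $p=|\calF^*|$.
By \eqref{eq:marginal}, the probability that two of its elements lie in one
member of $\calB$ is at most $2\rho^2/p$. Together with
\eqref{eq:notgood}, this shows that some good $J^*$ has no such pair.

We claim that $J^*$ can be ordered as $b_1,\ldots,b_\rho$ so that $b_i$ is
connected to $v_i$ in the subgraph of $\Gamma$ induced by
$\{v_i\}\cup\bigcup\calF^*$. For the second kind, this is
\eqref{eq:bijection}. For the first kind, the remainder and $J^*$ both meet
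each component in its quota. We can thus choose $b_i$ in the component of
$v_i$. Any member of $\calF^*$ contains a vector $w$ with
$|\langle v_i,w\rangle|\geq\rho^{-1/2}>\theta$. This $w$ belongs to the same
component, which remains connected in $\bigcup\calF^*$. The claim follows.

Lemma~\ref{lem:chains} now gives a chain from $v_i$ to $b_i$ for each $i$.
No member of $\calB$ is used twice by these chains. Indeed, the families
$\calC_i$ are disjoint, and the $b_i$ lie in distinct members outside all of
them. Along each chain, let every actuator take the place of its successor.
This inserts all the $v_i$ and releases $J^*$. Make $J^*$ and the changed
sets final slots, and delete the changed sets from $\calB$. There are at
most $\rho^2$ of them, as required.

After the last remainder, the final slots and the remaining members of
$\calB$ partition the actuators. Each is good or is obtained from a good set
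by one replacement. By \eqref{eq:replace}, they form a repaired partition
with overhead at most
\[
 (3L^2/\gamma)^2=(12\rho^5L^4)^2=(12\cdot192^2)^2\rho^{54}.\qedhere
\]
\end{proof}

For polynomial horizons, some power of $\rho$ is unavoidable even here.

\begin{proposition}\label{prop:polylower}
There is an absolute constant $c'>0$ such that, for $N\geq\rho\geq2$, some
delay line with orthonormal starting slots and a matching conflict graph has
$\Lambda(\calI)\geq c'(\rho/\log N)^{1/3}$ for every repaired partition
$\calI$.
\end{proposition}

\begin{proof}
Put $m=2\lfloor\rho/2\rfloor$ and $\eta=(K_1m^{-1}\log N)^{1/3}$.
If $\eta>1/2$, the claim follows from $\Lambda\geq1$ for small $c'$.
Otherwise take $U$ from Lemma~\ref{lem:mixed} with $n=N$. Use
\eqref{eq:start} with $t=1$ and $p(k,1)=k$, and put a perfect matching inside
each group. As before, each repaired slot has a diagonal block $U_J$ with
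$J$ mixed. Taking traces in \eqref{eq:Q} gives
$\|U_J^{-1}\|^2\geq\phi(U_J)/(m\eta^2)\geq1/(16\eta)$.
\end{proof}

\section{Discussion}

Fix $\Delta\geq1$ and $\lambda\geq1$, and let
$K\Delta\rho^{20}\leq N\leq\rho^{O(1)}$. Consider systems with equal
increments, conflict degrees at most $\Delta$, and initial overhead at most
$\lambda$. For $\lambda=1$, the worst-case overhead of the best repair is
$\rho^{\Theta(1)}$, by Theorem~\ref{thm:poly} and
Proposition~\ref{prop:polylower}. For every $\lambda>1$, it lies between
$\exp(\Omega(\rho/\log\rho))$ and $\exp(O(\rho\log\rho))$, by
Theorems~\ref{thm:lower} and~\ref{thm:upper}.

The difference comes from couplings that act in one direction only.
In \eqref{eq:start}, each level is coupled weakly to the preceding one.
Mixing the groups amplifies every coupling, and the triangular form
multiplies the effects. An orthogonal matrix that is block triangular is
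block diagonal. Lemma~\ref{lem:chains} uses an approximate form of this fact.

Thus condition~\eqref{eq:KK} gives no polynomial energy bound, even when the
starting schedule is almost optimal and no selection is dependent.
Our examples are probabilistic, and we have not optimized the constants or
the powers of $\eps$ and $\rho$. We do not know whether
Theorem~\ref{thm:poly} holds already for $N\geq2\Delta\rho$, or which
logarithmic factor is correct in the exponent for $\lambda>1$.

\end{document}
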